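# Convexity Saves Only Two Dimensions in Uniform Approximation by Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uniform approximation of convex Lipschitz-continuous functions of $d$ variables by networks with one hidden layer of rectified linear units. For general Lipschitz-continuous functions, accuracy $\varepsilon$ takes about $\varepsilon^{-d}$ units, whereas a convex function only needs a maximum of $\varepsilon^{-d/2}$ affine functions. We show that the worst-case number of units for convex functions is $\varepsilon^{-\kappa_d+o(1)}$, with $\kappa_d=d-2+3/(d+1)$ for $d\ge4$, $\kappa_2=8/7$ and $\kappa_3=9/5$. The same exponent governs the approximation of symmetric convex bodies by differences of zonotopes. The lower bound allows arbitrary weights. The upper bound samples small groups of units that cancel where sampling errors would otherwise accumulate. We also show that the required variation norm has exact order $\varepsilon^{-(d-1)/2}$.

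## 1 Introduction

The cost of approximating a function by a single-hidden-layer network depends on its structure. Bach (2017) obtained the following bounds in uniform norm, which is the relevant norm when the input distribution is arbitrary:

(a) *Bounded variation norm*: about $\varepsilon^{-2d/(d+3)}$ units suffice.

(b) *Lipschitz-continuity*: variation norm $\varepsilon^{-(d+1)/2}$ and $\varepsilon^{-d}$ units suffice, up to logarithms.

(c) *Dependence on an $s$-dimensional projection*: $d$ may be replaced by $s$.

These rates are essentially optimal for their classes. The proof of (a) identifies networks with differences of support functions of zonoids, and Bach points out that zonoids are a proper subclass of symmetric convex bodies beyond the plane. Networks are thus built from special convex functions, and for a general convex target only (b) applies. We ask: **how far can the rates in (b) be improved when the target is convex?**

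Our contributions are summarized in Table 1:

- In Section 2, we state the optimal exponents for the number of units and the variation norm, with consequences for generalization and for zonotopes.
- In Section 3, we prove the lower bounds, using many small spherical creases with random radii.
- In Section 4, we prove the upper bounds. Bounding the norm and then applying (a), which is optimal for (b), loses a power of $\varepsilon$ here, so a different sampling scheme is needed.

| Target and model | Units or affine pieces | Variation norm |
|---|---|---|
| Lipschitz, one hidden layer | $\varepsilon^{-d}$ | $\varepsilon^{-(d+1)/2}$ |
| **Convex, one hidden layer (this paper)** | $\varepsilon^{-(d-2+3/(d+1))}$ | $\varepsilon^{-(d-1)/2}$ |
| Convex, maximum of affine functions | $\varepsilon^{-d/2}$ | not applicable |

*Table 1: Worst-case cost of uniform accuracy $\varepsilon$ for $d\ge4$, up to factors $\varepsilon^{o(1)}$.*

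## 2 Approximation properties

### 2.1 Set-up

Let $d\ge2$, let $B$ be the unit ball of $\mathbb R^d$, and let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$ with $|f(0)|\le1$. Constants $c,C$ depend only on $d$ and on fixed cut-off functions. A *flat* is an affine subspace.

A network with $n$ units is a function $\sum_{i=1}^nc_i(w_i^\top x+b_i)_+$ with arbitrary real parameters. The variation norm $\gamma_1(g)$ is the least total variation of a measure $\mu$ on $\mathbb S^d$ such that $g(x)=\int(w^\top x+b)_+\,d\mu(w,b)$ on $B$. We denote by $N(\varepsilon)$ the least number of units, and by $\Gamma(\varepsilon)$ the least variation norm, that suffice to approximate every $f\in\mathcal C$ within $\varepsilon$ uniformly on $B$.

Our constructions use absolute values $|w^\top x+b|$, each costing two units. We say that $g$ has *mass at most $M$* if $g(x)=\int|w^\top x+b|\,d\mu(w,b)$ on all of $\mathbb R^d$, with $|\mu|(\mathbb S^d)\le M$. We write $\|g\|_*=\sup_x|g(x)|/(1+|x|)$. We use two known results, transferred from the sphere by homogeneity:

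- **(F1)** A smooth compactly supported function has mass bounded in terms of its support and finitely many derivatives (Bach, 2017, Prop. 2).
- **(F2)** A function of mass at most $M$ is within $CMn^{-(d+3)/(2d)}$, in the norm $\|\cdot\|_*$, of a combination of $n$ absolute values (Matoušek, 1996, for $d\ge4$; Siegel, 2023, Theorem 1, for all $d$).

### 2.2 Main results

Throughout, $\kappa=d-2+\frac3{d+1}=\frac{d^2-d+1}{d+1}$.

**Proposition 1 (Number of units).** *As $\varepsilon\to0$,*
$$N(\varepsilon)=\varepsilon^{-\kappa_d+o(1)},\qquad \kappa_d=\max\Big\{\kappa,\frac{2d^2}{3d+1}\Big\}.$$
*In particular, $\kappa_2=8/7$, $\kappa_3=9/5$, and $\kappa_d=\kappa$ for $d\ge4$.*

**Proposition 2 (Variation norm).** *For small $\varepsilon$, $\ c\,\varepsilon^{-(d-1)/2}\le\Gamma(\varepsilon)\le C\varepsilon^{-(d-1)/2}$.*

**Proposition 3 (Differences of zonotopes).** *For every origin-symmetric compact convex subset $\mathcal K$ of the unit ball of $\mathbb R^{d+1}$, there are centered zonotopes $Z_\pm$, with $\varepsilon^{-\kappa_d+o(1)}$ segments in total, such that $\mathcal K+Z_-$ and $Z_+$ are within Hausdorff distance $\varepsilon$. The exponent cannot be lowered.*

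These results have the following consequences:

- *Effect of depth*: $\kappa_d>d/2$ for all $d\ge2$. A maximum of $n$ affine functions is a deep network with $O(n)$ units, so one hidden layer is polynomially worse, already in the plane.
- *The two-step bound is not tight*: Prop. 2 followed by (F2) gives the exponent $d-2+6/(d+3)$, which exceeds $\kappa_d$.
- *Generalization*: in the setting of Bach (2017, Section 5.2), let the target be a convex Lipschitz function of an unknown $s$-dimensional projection, with $s\ge2$. With $m$ observations, his Prop. 7 and our Prop. 2 bound the excess risk by a multiple of $\varepsilon+\varepsilon^{-(s-1)/2}/\sqrt m$. His estimator, with a suitable radius, therefore has rate $m^{-1/(s+1)}$ instead of $m^{-1/(s+3)}\log m$.

### 2.3 Related work

**Earlier bounds.** To our knowledge, the best previous upper bound on $N(\varepsilon)$ was the Lipschitz bound $O(\varepsilon^{-d})$, from which Yang and Zhou (2024) removed the logarithm. Dimension counting gives the lower bound $\varepsilon^{-d/2}$ up to logarithms, which is the order for polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975). The closest work is by Konovalov, Kopotun and Maiorov (2010), who approximate convex Lipschitz functions by sums of ridge functions with arbitrary profiles.

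The second derivatives of a convex function are only measures, while our error is uniform. The problem thus lies in the non-linear regime that Mao, Siegel and Xu (2024) single out as difficult for Sobolev classes; see Wang (2026) for recent results on Besov classes.

**Ideas taken from elsewhere.** Radial functions are classical hard examples for ridge approximation (Candès, 1998; Konovalov, Leviatan and Maiorov, 2008; Eldan and Shamir, 2016). The Radon transform is a standard tool for these networks (Ongie et al., 2020). Our cells are a version of Macbeath regions (Ewald, Larman and Rogers, 1970), counted through polarity as in Arya et al. (2020). The upper bound also borrows Maurey's sampling argument, angular frequency decompositions (Seeger, Sogge and Stein, 1991), noise shaping (Daubechies and DeVore, 2003), and the counting of hyperplanes through tuples of points (Drury, 1984).

## 3 Lower bounds

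We write $\mathcal Ru(\theta,b)$ for the integral of $u$ over the hyperplane $\{\theta^\top x=b\}$, where $|\theta|=1$.

### 3.1 Spherical shells

Fix $\psi\ne0$ equal to the $d$-th derivative of a smooth function supported in $[-1,1]$. For $\rho\le1$, $\lambda\le c\rho^2$ and $r\in[\rho,2\rho]$, the *shell* with center $p$ is the function $x\mapsto\lambda\psi\big((|x-p|^2-r^2)/\lambda\big)$.

**Lemma 4 (Shells).** *(i) A sum of shells with $10\rho$-separated centers equals $C(f_1-f_0)$ on $B$, for some $f_0,f_1\in\mathcal C$.*

*(ii) The integral of a shell over a hyperplane at distance $D$ from its center is $\lambda^{(d+1)/2}\Psi((D^2-r^2)/\lambda)$, where $\Psi$ vanishes on $[1,\infty)$ and $|\Psi(t)|+|\Psi'(t)|\le C(1+|t|)^{-2}$.*

**Proof.** (i) Choose $\psi_0$ smooth, zero on $(-\infty,-2]$ and affine on $[2,\infty)$, with $\psi_0''\ge|\psi''|$. Both $\psi_0$ and $\psi_1=\psi_0+\psi$ are convex and non-decreasing. Hence $\lambda\psi_i((|x-p|^2-r^2)/\lambda)$ is convex, and it is quadratic for $|x-p|\ge3\rho$.

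Cut this function off smoothly between radii $3\rho$ and $4\rho$. Its gradient stays bounded and its Hessian stays bounded below by $-CI$. Summing over centers and adding $C|x|^2$ gives two convex functions with the required difference. After normalization, their restrictions to $B$ extend to elements of $\mathcal C$.

(ii) We have $\Psi(t)=\int_{\mathbb R^{d-1}}\psi(t+|y|^2)\,dy$. For $t\le-2$, this equals $C\int\psi(s)(s-t)^{(d-3)/2}ds$, and we integrate by parts $d$ times. ∎

**Lower bound in Prop. 2.** Let $u$ be one shell with $p=0$ and $r=\rho=1/4$. Then $|\langle u,\Delta u\rangle|=\|\nabla u\|_2^2\ge c\lambda$ and $\|\Delta u\|_1\le C$. The inner product of $(w^\top x+b)_+$ with $\Delta u$ is $|w|$ times a hyperplane integral of $u$. Thus $|u-g|\le\varepsilon$ on $B$ implies
$$c\lambda\le C\varepsilon+C\gamma_1(g)\lambda^{(d+1)/2}.$$
Take $\lambda$ to be a large multiple of $\varepsilon$ and apply Lemma 4(i). ∎

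### 3.2 Many shells with few common tangent hyperplanes

Take $\rho$ small, $a=\rho^d$ and $\lambda=\rho^{d+1}$. Let $u$ be the sum of shells centered on a grid of spacing $10\rho$ in $B/8$, with independent radii uniform in $[\rho,2\rho]$. The shells have thickness of order $a$ and total volume of order $a/\rho$, so
$$\|u\|_1\asymp a^2,\qquad\|u\|_2^2\asymp\lambda a^2,\qquad\|\nabla u\|_2\le C\|u\|_2/a.\tag{1}$$

A fixed hyperplane passes within $3\rho$ of $O(\rho^{1-d})$ centers. The corresponding terms $|\Psi|$ in Lemma 4(ii) are independent and bounded, with means $O(\lambda/\rho^2)=O(\rho^{d-1})$. Their sum therefore has a bounded exponential moment. By Markov's inequality and a union bound over a polynomially fine net of hyperplanes, we may fix the radii so that
$$\|\mathcal Ru\|_2\le C\sqrt\lambda\,a^{(d+1)/2},\qquad\|\mathcal Ru\|_\infty\le C\sqrt\lambda\,a^{(d+1)/2}\log(1/a).\tag{2}$$
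Here we used $\lambda^d=a^{d+1}$.

Let $P$ be the Fourier multiplier $\zeta(a|\xi|)$, where $\zeta\in C_c^\infty(0,\infty)$ takes values in $[0,1]$ and equals one on $[1/C_0,C_0]$. By (1), the energy of $u$ at frequencies above $C_0/a$ is at most $CC_0^{-2}\lambda a^2$. By (2) and the Fourier slice theorem, its energy below $1/(C_0a)$ is at most $CC_0^{1-d}\lambda a^2$. We fix $C_0$ large enough that $\langle u,Pu\rangle\ge c\lambda a^2$.

The slice theorem also gives, for compactly supported $G\in L_2$,
$$\langle G,Pu\rangle=\iint\mathcal TG\cdot\mathcal Ru\;d\theta\,db,\qquad\|\mathcal TG\|_2\le Ca^{-(d-1)/2}\|G\|_2.\tag{3}$$
Here $\mathcal TG(\theta,b)=a^{-d}\int G(x)\,k((\theta^\top x-b)/a)\,dx$, and $\hat k(\tau)$ is a constant multiple of $|\tau|^{d-1}\zeta(|\tau|)$.

Fix a smooth cut-off $\chi$ supported in $B/2$ and equal to one on $B/4$. The next lemma, proved in Appendix A, says that each unit affects only a small set of hyperplanes, however large the weights are.

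**Lemma 5 (Localization).** *Fix $\delta\in(0,1)$ and $A>0$. If $g$ has $n\le a^{-d}$ units and $|g|\le1$ on $B$, then $|\mathcal T(\chi g)|\le C_{\delta,A}a^A$ outside a set of measure $Cna^{d(1-\delta)}$.*

**Lower bound in Prop. 1.** Suppose that $g$ has $n\le a^{-d}$ units and that $|u-g|\le\varepsilon\le c_0\lambda$ on $B$. We have
$$c\lambda a^2\le\langle\chi(u-g),Pu\rangle+\langle\chi g,Pu\rangle.$$
The first term is at most $C\varepsilon\|u\|_1\le Cc_0\lambda a^2$, and is absorbed when $c_0$ is small. For the second term, use (2), (3), Lemma 5 and $\|\chi g\|_2\le C(\sqrt\lambda\,a+\varepsilon)$. The Cauchy–Schwarz inequality gives
$$\lambda a^2\le C(\sqrt\lambda\,a+\varepsilon)\sqrt{na^{d(1-\delta)}}\;\sqrt\lambda\,a\log(1/a).$$
Since $\delta$ is arbitrary,
$$n\ge a^{-d+o(1)}\min\{1,\lambda a^2/\varepsilon^2\},$$
and this also holds trivially if $n>a^{-d}$.

Taking $\varepsilon=c_0\lambda$ gives the exponent $\kappa$. Taking $\varepsilon=c_0\sqrt\lambda\,a\le c_0\lambda$ gives the exponent $2d^2/(3d+1)$. Lemma 4(i) transfers both bounds to $\mathcal C$. ∎

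With the first choice, $\|u\|_2$ is much smaller than $\varepsilon$. The obstruction for $d\ge4$ is therefore specific to the uniform norm: units that fit the thin shells create errors on the rest of the ball.

## 4 Upper bounds

### 4.1 Decomposition into layers

The following lemma is proved in Appendix B.

**Lemma 6 (Layers).** *Let $f\in\mathcal C$ and fix $\chi\in C_c^\infty(\mathbb R^d)$. There are functions $f_\lambda$, for $\lambda=1,\frac12,\frac14,\dots$, such that $\|\chi f-f_\lambda\|_\infty\le C\lambda$, $f_1$ has mass at most $C$, and*
$$f_\lambda-f_{2\lambda}=\sum_Qu_Q.$$
*The cells $Q=x_Q+M_Q$ lie in a fixed ball and have bounded overlap. Each $M_Q$ is symmetric and convex, with diameter at most $\sqrt\lambda$ and inradius $h_Q\ge c\lambda$. Each $u_Q$ is smooth and supported in $Q$, and its derivatives of order $l\ge0$ along vectors of $M_Q$ are bounded by $C_l\lambda$.*

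*With $\sigma_Q=\lambda|Q|/h_Q^2$, we have*
$$\sum_Q|Q|^{-1}\le C\lambda^{-d},\qquad\sum_Q\sigma_Q\le C,\qquad\sum_{Q:\ \mathrm{dist}(x_Q,\pi)\le r}\sigma_Q\le Cr^{d-i},\tag{4}$$
*for every flat $\pi$ of dimension less than $i\le d$ and every $r\ge\sqrt\lambda$.*

It follows that $\|\nabla(f_\lambda-f_{2\lambda})\|_2^2\le C\lambda$. Since $\lambda/h_Q=\sqrt{\sigma_Q}\sqrt{\lambda/|Q|}$, we also have, for all numbers $K_Q\ge0$,
$$\sum_Q\frac\lambda{h_Q}\sqrt{K_Q}\le C\lambda^{-(d-1)/2}\Big(\sum_Q\sigma_QK_Q\Big)^{1/2}.\tag{5}$$

**Upper bound in Prop. 2.** By John's theorem, $u_Q(x)=\lambda\varphi_Q(L_Q(x-x_Q))$, where $\|L_Q\|\le C/h_Q$ and the $\varphi_Q$ form a bounded subset of $C_c^\infty$. By (F1), $u_Q$ has mass at most $C\lambda/h_Q$. Applying (5) with $K_Q=1$ and summing over layers, $f_\lambda$ has mass at most $C\lambda^{-(d-1)/2}$. Take $\chi=1$ on $B$ and $\lambda\asymp\varepsilon$. ∎

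### 4.2 Sampling one layer

**Lemma 7 (One layer).** *Let $n^{-1}\le\lambda\le n^{-1/d}$ and $u=f_\lambda-f_{2\lambda}$. There is a combination $g$ of $n^{1+o(1)}$ absolute values with*
$$\|u-g\|_*\le\lambda^{1-\kappa/2}\,n^{-1/2+o(1)},$$
*uniformly in $f$ and $\lambda$.*

This is the main step, and its proof is in Appendix C. We write $u$ as an average of ridge functions supported on thin slabs, and sample from it. The difficulty is that many slabs may pass through the same region, where the variance is then too large. We replace each ridge function by a finite difference of slightly tilted copies, chosen to nearly cancel in that region. We then show that, through any point, few hyperplanes resist this correction.

**Upper bound in Prop. 1.** Take dyadic numbers $\lambda_0\asymp n^{-(d+1)/d^2}$ and $\lambda_1\in[n^{-1/\kappa},2n^{-1/\kappa}]$, and write
$$\chi f=f_{\lambda_0}+\sum_{\lambda_1\le\lambda<\lambda_0}(f_\lambda-f_{2\lambda})+O(\lambda_1).$$
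By (F2), the first term is approximated with error
$$C\lambda_0^{-(d-1)/2}n^{-(d+3)/(2d)}\asymp n^{-(3d+1)/(2d^2)}.$$
Apply Lemma 7 to each of the $O(\log n)$ layers. The quantity $\lambda^{1-\kappa/2}n^{-1/2}$ is monotone in $\lambda$. It has order $n^{-(3d+1)/(2d^2)}$ at $\lambda_0$ and $n^{-1/\kappa}$ at $\lambda_1$. Thus $n^{1+o(1)}$ absolute values give
$$\|\chi f-g\|_*\le n^{-1/\kappa_d+o(1)}.\tag{6}$$
Taking $\chi=1$ on $B$ concludes the proof. ∎

### 4.3 From functions to convex bodies

**Proof of Prop. 3.** The statement asks for uniform approximation of the support function $h_{\mathcal K}$ on $\mathbb S^d$ by signed sums of terms $|v^\top z|$. Take a smooth even partition of unity subordinate to small pairs of antipodal caps. In each chart $z=(x,1)$, the function $h_{\mathcal K}(x,1)$ belongs to $\mathcal C$. By evenness and homogeneity, (6) approximates each piece on the whole sphere.

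Conversely, let $f\in\mathcal C$. Its supporting affine functions $y^\top x+b$ at points of $B$ satisfy $|y|\le1$ and $|b|\le3$. The closed convex hull $\mathcal K$ of the points $\pm(y,b+4)/8$ lies in the unit ball, and $8h_{\mathcal K}(x,1)=f(x)+4$ on $B$. The lower bound of Prop. 1 therefore applies. ∎

## 5 Conclusion

For uniform approximation with one hidden layer, convexity lowers the effective dimension by exactly two for the variation norm, and by slightly less than two for the number of units in high dimensions. For max-affine models, it halves the dimension.

We have not determined the factor $\varepsilon^{o(1)}$ in Prop. 1, nor the dependence of the constants on $d$. The upper bound is an existence result, and we do not know whether conditional gradient algorithms attain it.

## Appendix A. Proof of Lemma 5

We identify a hyperplane with $v=\pm(\theta,b)$ and use the distance $\min|v\pm v'|$.

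**Removing units near the boundary.** Let $w=1/(4n+4)$. By pigeonholing, there is $r\in[1/2,3/4]$ such that no hyperplane of $g$ has distance to the origin in $(r,r+w)$. On the ball of radius $r+w$, we may then write
$$g=\ell_0+\sum_ic_i|\theta_i^\top x-b_i|,$$
with $\ell_0$ affine and with distinct hyperplanes $v_i=(\theta_i,b_i)$ satisfying $|b_i|\le r$.

**A weak bound on the weights.** We claim that
$$\Big|\sum_ic_i\Phi(v_i)\Big|\le Cn^C\tag{7}$$
whenever $\Phi$ is bounded by one and $1$-Lipschitz on $\{v_i\}$. Using a partition of unity, at a cost polynomial in $n$, we may assume that $\Phi$ vanishes outside the set $U$ of those $v_i$ within $w/100$ of $v_1$.

Consider the segment $x(t)=(b_1+t)\theta_1+y$ for $|t|\le w/2$, where $y$ is uniform in the ball of radius $w/4$ in $\theta_1^\perp$. Each $v_i\in U$ crosses it at some $|t_i|\le w/4$, and $|\theta_i^\top\theta_1|\ge1/2$. The crossing point is uniform on an ellipsoid in $v_i$ with axes of order $w$.

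The restriction of $\theta_l^\top x-b_l$ to $v_i$ has coefficients of norm at least $c\,\mathrm{dist}(v_i,v_l)$. A union bound therefore gives a choice of $y$ with
$$|t_i-t_l|\ge|\theta_l^\top x(t_i)-b_l|\ge cn^{-3}\,\mathrm{dist}(v_i,v_l),$$
for all $v_i\in U$ and all other $v_l$ crossing the segment.

Let $\phi$ be piecewise affine, equal to $\Phi(v_i)/(2|\theta_i^\top\theta_1|)$ at $t_i$ for $v_i\in U$, and zero at the other crossings and for $|t|\ge w/3$. It has $O(n)$ pieces, with slopes at most $Cn^C$. Hence, in the sense of distributions,
$$\sum_ic_i\Phi(v_i)=\int\phi\,(g\circ x)''=\int\phi''\,(g\circ x)=O(n^C).$$
This proves (7). Applying it to $\Phi(\theta,b)=|\theta^\top x-b|$ shows that $\ell_0$ also has coefficients $O(n^C)$.

**Localization.** Let $R=a^{-\delta}$, and call a quantity negligible if it is $O(a^A)$ for every $A$. Let $(\theta,b)$ be at distance at least $Ra$ from all $v_i$, which excludes a set of measure $Cn(Ra)^d$. Set
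$$\Phi(\theta',b')=\int|\theta'^\top x-b'|\,\chi(x)\,k\big((\theta^\top x-b)/a\big)\,dx.$$
The function $k$ has Schwartz primitives of all orders. Integrating by parts along $\theta$, the integral of any fixed polynomial against $\chi k$ is negligible. We claim that $\Phi$ and its gradient are negligible within $Ra/2$ of each $v_i$:

- If $\min|\theta'\pm\theta|\ge Ra/100$, choose a unit vector $e\perp\theta'$ with $e^\top\theta\ge cRa$. The function $\theta'^\top x-b'$ is constant along $e$, and each integration by parts along $e$ gains a factor $C/R$.
- Otherwise, $\theta'^\top x-b'$ has constant sign on $B\cap\{|\theta^\top x-b|\le Ra/8\}$. Up to the tails of $k$, we are then integrating a polynomial.

Thus $\Phi$ has negligible size and Lipschitz constant on $\{v_i\}$, and the lemma follows from (7). ∎

## Appendix B. Proof of Lemma 6

Let $F=f+|x|^2/2$ and
$$M_x=\{v:\ F(x+v)+F(x-v)-2F(x)\le\lambda\}.$$
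This symmetric convex set lies between the balls of radii $\lambda/3$ and $\sqrt\lambda$. We denote its norm by $\|\cdot\|_x$ and its inradius by $h_x$. Replacing $\lambda$ by $2\lambda$ enlarges it by a factor at most two. If $\ell_x$ is a supporting affine function at $x$, then $0\le F-\ell_x\le\lambda$ on $x+M_x$.

**Partition of unity.** If $x'\in x+M_x/2$, the second differences at $x'$ are at most $2\lambda$ on $M_x/2$, so $M_x/4\subset M_{x'}$. Exchanging the two points, the norms $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within a factor four when $x'\in x+M_x/8$.

For such a slowly varying family of norms, Hörmander (1983, Theorem 1.4.10) gives a cover by sets $Q=x_Q+M_{x_Q}/8$ with bounded overlap, and a smooth partition of unity $\phi_Q\ge0$ subordinate to it, whose derivatives of each order are bounded in the local norm. Set
$$F_\lambda=\sum_Q\phi_Q\ell_{x_Q},\qquad f_\lambda=\chi\,(F_\lambda-|x|^2/2),\qquad u_Q=\chi\phi_Q(\ell_{x_Q}-F_{2\lambda}),$$
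keeping the $u_Q$ whose cells meet the support of $\chi$.

Then $0\le F-F_\lambda\le\lambda$. If two cells at levels $\lambda$ and $2\lambda$ contain $x$, their affine functions differ by at most $2\lambda$ on $x+cM_x$. This gives the derivative bounds on $u_Q$. The mass bound for $f_1$ follows from (F1).

**Counting cells.** We show that, on any fixed ball $B'$,
$$\int_{B'}\lambda^d|M_x|^{-2}\,dx\le C.\tag{8}$$
Let $\Omega_x$ be the set of $y$ such that $F(x+v)\ge F(x)+y^\top v-\lambda$ for all $v$. Its support function is $\inf_{t>0}(F(x+tv)-F(x)+\lambda)/t$.

Subtract $\ell_x$ from $F$, so that this support function is non-negative. If $\|v\|_x=1$, one of the values $F(x\pm v)$ is then at least $\lambda/2$, and so is the corresponding infimum. Hence $\Omega_x$ has width at least $\lambda\|v\|_x/2$ against every vector $v$.

Let $y_x+E$ be the John ellipsoid of $\Omega_x$, so that $E\supset\frac{\lambda}{4d}M_x^\circ$. Every $y\in y_x+E/2$ satisfies
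$$F(x+v)-F(x)-y^\top v\ge\tfrac\lambda{8d}\|v\|_x-\lambda\quad\text{for all }v.$$
The set $Y_x$ of all $y$ with this property therefore has volume at least $c\lambda^d/|M_x|$. It lies in a fixed ball when $x\in B'$.

Let $S_y$ be the set where $F(x)-y^\top x$ is within $\lambda$ of its minimum. For $y\in Y_x$, we have $x\in S_y\subset x+16dM_x$. The left side of (8) is thus at most
$$C\int_{B'}\int_{Y_x}\frac{dy\,dx}{|S_y|}\le C\int_{|y|\le C}\int_{S_y}\frac{dx\,dy}{|S_y|}\le C.$$

By bounded overlap, (8) gives the first bound in (4). The proof of (8) also applies in dimension one. Restricting $F$ to a line parallel to a coordinate vector $e_l$ gives $\int\lambda\|e_l\|_x^2\le C$ along the part of the line in $B'$.

Since $1/h_x\le\sum_l\|e_l\|_x$, the integral of $\lambda h_x^{-2}$ over $U\subset B'$ is at most $C$ times the largest volume of a projection of $U$ onto a coordinate hyperplane. Taking $U=B'$, or the $2r$-neighborhood of $\pi$ in $B'$, gives the other two bounds. ∎

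## Appendix C. Proof of Lemma 7

Fix a small $\delta>0$, let $n$ be large, and set $R=n^\delta$. We write $A\lessapprox A'$ if $A\le C_\delta R^CA'$, where the exponent $C$ depends only on $d$. A quantity is *negligible* if it is $O(n^{-l})$ for every $l$. Set
$$a_*=\lambda^{d/(d+1)},\qquad V=\lambda^{2-\kappa}=\lambda a_*^{2-d}=\lambda^{1-d}a_*^3\ \ge\lambda.$$
It suffices to obtain error $\lessapprox\sqrt{V/n}$ with $\lessapprox n$ absolute values.

We use the tent $\Lambda(t)=(1-|t|)_+$, which is a combination of three absolute values. Its Fourier transform does not vanish on $[-3,3]$. We write $x=(x_1,x')$, and $\bar\theta=(1,\theta)$ for $\theta\in\mathbb R^{d-1}$.

### C.1 Reduction to an average variance

**Frequency blocks.** Frequencies of $u$ above $R/\lambda$ are negligible because $h_Q\ge c\lambda$. Frequencies below $1/n$ contribute $O(\lambda n^{-d})$. A smooth partition of the remaining frequencies gives $O(\log n)$ real blocks $v$.

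After permuting coordinates, each block has the form $\hat v(\xi)=\zeta(a\xi)\hat u(\xi)$, where $c\lambda/R\le a\le Cn$ and $\zeta$ is a fixed smooth function supported in $\{\tau\bar\theta:\frac12\le|\tau|\le2,\ |\theta|_\infty\le2\}$. Since $\|\nabla u\|_2^2\le C\lambda$,
$$\|v\|_2^2\le C\lambda a^2,\qquad\|v\|_\infty\le C\lambda.$$
We treat one block at a time.

**Samplers.** Let $\mathcal X=[-n,n]^d$. A *sampler* for $v$ is a random combination $X$ of $O_\delta(1)$ tents composed with affine functions, which is $n^C$-Lipschitz and satisfies
$$\sup_{\mathcal X}|\mathbb EX-v|\lessapprox\sqrt{V/n},\qquad\|X\|_\infty\lessapprox\sqrt{Vn}.$$
Suppose also that $\mathbb EX(x)^2\lessapprox V$ on $\mathcal X$. By Bernstein's inequality on a polynomially fine grid, some average of $n$ independent copies is within $\lessapprox\sqrt{V/n}$ of $v$ on $\mathcal X$. Outside $\mathcal X$, the weight in $\|\cdot\|_*$ gives the same bound.

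**Minimax.** Partition $\mathcal X$ into cubes of side $n^{-C}$, small enough that $\mathbb EX^2$ varies by at most $V$ on each. Mixtures of samplers are samplers, so the vectors of cube averages of $\mathbb EX^2$ form a convex set. By the minimax theorem, it suffices to prove the following statement:

*For every probability measure $\nu$ on $\mathcal X$ with density at most $n^C$, some sampler for $v$ satisfies $\int\mathbb EX^2d\nu\lessapprox V$.*

We fix such a $\nu$ from now on.

### C.2 Sampling plain tents

Let $\Lambda_{\theta,b}(x)=\Lambda((\bar\theta^\top x-b)/a)$. Suppose that a Schwartz function $g$ has spectrum in $\{\tau\bar\theta/a:\frac13\le|\tau|\le3,\ |\theta|_\infty\le5\}$. Fourier inversion in the coordinates $\xi=t\bar\theta$ and Plancherel's theorem give
$$g=\iint p(\theta,b)\,\Lambda_{\theta,b}\,d\theta\,db,\qquad\|p\|_2^2\le Ca^{-d-1}\|g\|_2^2.\tag{9}$$
Here the Fourier transform of $p$ in $b$ is $(2\pi)^{1-d}|t|^{d-1}\hat g(t\bar\theta)/(a\hat\Lambda(at))$.

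For a set $\mathcal B$ of pairs $(\theta,b)$, let $\Theta_x$ be the set of $\theta$ such that $\Lambda_{\theta,b}(x)\ne0$ for some $(\theta,b)\in\mathcal B$.

**Lemma 8 (Plain tents).** *Suppose that $p$ is supported in $\mathcal B$, that $|\Theta_x|\le\omega$ on $\mathcal X$, and that $a\omega\|p\|_2^2\lessapprox V$. Then $\iint p\,\Lambda_{\theta,b}$ has a sampler with $\mathbb EX^2\lessapprox V$ on $\mathcal X$.*

**Proof.** Let $t=\sqrt{V/n}/(a\omega)$. Draw $(\theta,b)$ with density $p^2/\|p\|_2^2$, and set $X=\|p\|_2^2\,p^{-1}1_{|p|>t}\Lambda_{\theta,b}$. The bias is at most $2a\omega t$, the size is at most $\|p\|_2^2/t$, and the second moment is at most $2a\omega\|p\|_2^2$. ∎

If $a\ge a_*$, we apply this to $v$ with $\omega=C$, since $a\|p\|_2^2\le C\lambda a^{2-d}\le CV$. We therefore assume $a<a_*\le\sqrt\lambda$, and set
$$T=(a_*/a)^3,\qquad j=\lfloor d/3\rfloor,\qquad r_0=R\sqrt\lambda.$$
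We will use both inequalities $d-2\le3j\le d$.

### C.3 Wave packets

The following potential measures how close a point is to flats spanned by samples from $\nu$:
$$K(z)=1+\sum_{i=1}^j\int\big(r_0+\mathrm{dist}(z,\mathrm{aff}(x^1,\dots,x^i))\big)^{-2i}\,d\nu^{\otimes i}.$$
We have $K\le n^C$ and $K(z+w)\le(1+|w|/r_0)^{2j}K(z)$. Since $2i\le d-i$ for $i\le j$, summing (4) over dyadic distances gives
$$\sum_Q\sigma_QK(x_Q)\le C\log n.\tag{10}$$

Let $\beta=a/\sqrt\lambda$. Split $v=\sum_kv_k$ by a smooth partition of unity in $\xi'/\xi_1$ at scale $\beta$, centered at the points $\theta_k\in\beta\mathbb Z^{d-1}$ with $|\theta_k|_\infty\le3$. Define
$$A_kx=\big(\bar\theta_k^\top x/a,\ x'/\sqrt\lambda\big).$$
In the variables $y=A_kx$, the multiplier taking $u$ to $v_k$ is uniformly smooth and is supported in $\{\tau(1,\eta):\frac12\le|\tau|\le2,\ |\eta|_\infty\le1\}$.

Fix a real Schwartz function $\varphi$ whose Fourier transform equals one on this set and vanishes unless $\frac13\le|\tau|\le\frac52$ and $|\eta|_\infty\le\frac65$. The sampling theorem gives
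$$v=\sum_k\ \sum_{z\in A_k^{-1}\mathbb Z^d}v_k(z)\,\varphi(A_k(x-z)).\tag{11}$$
We call $(k,z)$ a *packet*. By Parseval's identity and the bounded overlap of the spectra, every sub-sum of (11) has squared $L_2$-norm at most $C\lambda a^2$.

**Lemma 9 (Weighted size of the coefficients).**
$$S:=\sum_{k,z}|v_k(z)|\sqrt{K(z)}\lessapprox a\lambda^{-(d-1)/2}.$$

**Proof.** Consider the contribution of one function $u_Q$. The kernel producing $v_k$ is $|\det A_k|$ times a uniformly Schwartz function of $A_kx$, and $|\det A_k|=\beta^{d-1}a^{-d}$. Since $\|A_k^{-1}\|\le C\sqrt\lambda$ and $K$ varies slowly at that scale, each $k$ contributes at most
$$C\lambda|Q|\,\beta^{d-1}a^{-d}\sqrt{K(x_Q)}.$$

Call $k$ relevant if $\bar\theta_k\in Ra\,M_Q^\circ$. Changing $\theta_k$ by $O(\beta)$ changes $\max_{w\in M_Q}\bar\theta_k^\top w$ by $O(a)$. For irrelevant $k$, the derivative bounds of Lemma 6 thus make $\hat u_Q$ negligible on the support of the multiplier. The contribution of bounded $z$ is then negligible, and so is that of distant $z$, by decay of the kernel.

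For relevant $k$, the cone from the origin over the cube of side $\beta$ around $\bar\theta_k$ lies in $2Ra\,M_Q^\circ$, whose volume is at most $C(Ra)^d/|Q|$. There are therefore at most $C(Ra)^d/(|Q|\beta^{d-1})$ relevant indices, and none unless $h_Q\le Ra$.

So $u_Q$ contributes $\lessapprox a(\lambda/h_Q)\sqrt{K(x_Q)}$. We conclude with (5) and (10). ∎

### C.4 Sampling differences of tents

An affine function $\ell$ is *admissible at $z$* if $\ell(z)=1$ and $|\nabla\ell|\le1/r_0$. For a family $\mathcal L$ of such functions, define
$$m_{\mathcal L}(x)=\min\Big\{1,\min_{\ell\in\mathcal L}\ell(x)^2\Big\},\qquad\mathcal E(y)=\frac{1_{|y_1|\le4R(1+|y'|)}}{1+|y'|}.$$
Plain sampling of a packet has variance profile $\mathcal E$. The next lemma shows that we may multiply this profile by $m_{\mathcal L}$.

**Lemma 10 (Shaping the variance).** *Let $\mathcal L$ consist of $O_\delta(1)$ functions admissible at $z$, and write $y=A_k(x-z)$. There is a random combination $Y$ of $O_\delta(1)$ tents, with coefficients $\lessapprox1$ and slopes $\lessapprox1/a$, such that for all $x$,*
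$$|\mathbb EY(x)-\varphi(y)|\lessapprox1/n,\qquad\mathbb EY(x)^2\lessapprox m_{\mathcal L}(x)\,\mathcal E(y).$$

**Proof.** Write $\varphi(y)=\iint\Phi(\tau,\eta)e^{i\tau(y_1+\eta^\top y')}d\tau\,d\eta$, with $\Phi$ smooth and supported in $\frac13\le|\tau|\le\frac52$, $|\eta|_\infty\le\frac65$. With $q=\lceil2/\delta\rceil$, define $\tilde\varphi$ by inserting into this integral the factor
$$G(\tau,x)=\prod_{\ell\in\mathcal L}\bigg[1-\Big(\frac{e^{i\tau\ell(x)}-e^{i\tau}}{1-e^{i\tau}}\Big)^q\bigg].$$

Admissibility gives $|\ell(x)-1|\le C|y|/R$. Hence $|G-1|\le C_\delta/n$ for $|y|\le\sqrt R$. Expanding $G$ shows that $\tilde\varphi$ is a bounded sum of Schwartz functions evaluated at $(y_1+L(x),y')$, where each $L$ is a sum of $O_\delta(1)$ elements of $\mathcal L$. For $|y|>\sqrt R$, these arguments have norm at least $|y|/2$, so $\varphi$ and $\tilde\varphi$ are both negligible. Thus $|\tilde\varphi-\varphi|\lessapprox1/n$ everywhere.

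Each factor of $G$, as a polynomial in $e^{i\tau\ell(x)}$, is divisible by $1-e^{i\tau\ell(x)}$. Multiplication by this last expression corresponds to the difference operator $\Delta_\ell h(t)=h(t)-h(t+\ell(x))$. Dividing by $\hat\Lambda$ as in (9), we obtain
$$\tilde\varphi=\sum_L\iint p_L(\eta,b)\,\Big[\prod_{\ell\in\mathcal L}\Delta_\ell\,\Lambda\Big]\big(y_1+\eta^\top y'+L(x)-b\big)\,d\eta\,db.$$
The sum has $O_\delta(1)$ terms, and each $p_L$ is bounded and decays rapidly in $b$.

Discard $|b|>R$, which is negligible. Sample $L$, $\eta\in[-2,2]^{d-1}$ and $b\in[-R,R]$ uniformly, and let $Y$ be the integrand, normalized to be unbiased.

Since $\Lambda$ is bounded and Lipschitz, the iterated difference is at most $C_\delta\sqrt{m_{\mathcal L}(x)}$. It vanishes unless one of its $O_\delta(1)$ tents has its argument in $[-1,1]$. This forces $|y_1|\le4R(1+|y'|)$, and has probability at most $C_\delta/(1+|y'|)$ over $\eta$. ∎

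### C.5 Weights attached to flats

In the next lemma, the weight depends on the flat but not on $z$. This will allow us to treat all packets at once.

**Lemma 11 (Weights).** *There is $J=O_\delta(1)$ with the following property. For every flat $\pi$ of dimension less than $j$, with $h=\mathrm{dist}(\cdot,\pi)$, there is $W_\pi\ge0$ such that*
$$\int\frac{W_\pi}{\lambda+h}\,d\nu\lessapprox1,$$
*and every $z\in\mathbb R^d$ has a family $\mathcal L$ of at most $J$ admissible functions with $m_{\mathcal L}\le CK(z)W_\pi$.*

**Proof.** Let $\dim\pi=i-1$, let $\bar x$ be the projection of $x$ onto $\pi$, and let $N_\rho=\{h\le\rho\}$. We use the scales $\rho=r_0,Rr_0,R^2r_0,\dots$ and, for each scale, the levels $t=\rho^2,R\rho^2,\dots$. Each sequence stops at its first term that is at least one. There are $O_\delta(1)$ pairs $(\rho,t)$.

*Step 1: one scale and one level.* We construct $G_{\rho,t}\subset N_\rho$ with $\nu(N_\rho\setminus G_{\rho,t})\le Ct\log n$, such that every $z\in N_\rho$ has an admissible $\ell$ with
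$$\ell^2\le CK(z)\rho^2/t\quad\text{on }G_{\rho,t}.\tag{12}$$

Let $L$ be an integer equal to a large multiple of $\log n$. If $\nu(N_\rho)\le(L+1)t$, take the empty set. Otherwise, if $i=1$, then $K(z)\ge t/(9\rho^2)$ on $N_\rho$, and we take $G_{\rho,t}=N_\rho$ and $\ell=1$.

In the remaining case, for $0\le l\le L$, let $\mathsf v_l$ be the infimum of the volumes of ellipsoids $E\subset\pi$ with $\nu\{x\in N_\rho:\bar x\notin E\}\le lt$. The bounds on the support and density of $\nu$ give $n^{-C}\le\mathsf v_L\le\mathsf v_0\le n^C$. Hence $\mathsf v_{l+1}\ge\mathsf v_l/2$ for some $l<L$. Choose $E$ for this $l$ with volume at most $2\mathsf v_l$, and set $G_{\rho,t}=\{x\in N_\rho:\bar x\in E\}$.

Use affine coordinates on $\pi$ in which $E$ is the unit ball. Its intersection with a slab of sufficiently small width $c$ fits in an ellipsoid of volume less than $|E|/4\le\mathsf v_{l+1}$. Therefore the points of $G_{\rho,t}$ projecting outside any such slab have $\nu$-measure at least $t$.

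Choosing points one at a time, we obtain a set of tuples $(x^1,\dots,x^i)\in G_{\rho,t}^i$, of measure at least $t^i$, whose projections span a simplex of volume at least $c|E|$. For such a tuple and $D\ge1$, each point of the dilate $DE$ is an affine combination of the $\bar x^l$ with coefficients $O(D)$. Dilations are taken about the center of $E$.

Let $E'$ be the Euclidean $r_0$-neighborhood of $E$ in $\pi$. Given $z\in N_\rho$, let $D\ge1$ be minimal with $\bar z\in DE'$. Then $z$ is within $CD\rho$ of the affine hull of each of these tuples, so
$$K(z)\ge t^i(CD\rho)^{-2i}.$$
As $K\ge1$, this gives $D^{-2}\le CK(z)\rho^2/t$.

If $D=1$, take $\ell=1$. Otherwise, a supporting hyperplane of $DE'$ at $\bar z$ gives an affine function of $\bar x$ with $\ell(z)=1$ and $|\ell|\le1/D$ on $E'$. Its gradient is at most $1/r_0$. This proves (12).

*Step 2: one scale.* On $N_\rho$, let $W_\rho(x)$ be the minimum of $1$ and of the numbers $\rho^2/t$ with $x\in G_{\rho,t}$. If $W_\rho(x)=\rho^2/t$, then either $t\ge1$ or $x\notin G_{\rho,Rt}$. Hence $\int_{N_\rho}W_\rho\,d\nu\lessapprox\rho^2$.

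*Step 3: all scales.* Set
$$W_\pi=R^2h+W_{r_0}1_{h\le r_0}+\sum_{\rho>r_0}W_\rho\,1_{\rho^2\le h\le\rho}.$$
The integral bound follows from Step 2 and $r_0^2=R^2\lambda$.

Given $z$, let $\mathcal L$ contain the functions in (12) for all levels and all scales $\rho\ge h(z)$. If $h(z)>r_0$, add the admissible function $(z-\bar z)^\top(x-\bar z)/h(z)^2$, whose absolute value is at most $h(x)/h(z)$.

Fix $x$ and let $H=\max\{h(x),h(z)\}$. There are three cases:

- If $H\le r_0$, then $m_{\mathcal L}(x)\le CK(z)W_{r_0}(x)$.
- If $H>r_0$ and $h(x)\le R^2H^2$, then $m_{\mathcal L}(x)\le h(x)^2/H^2\le R^2h(x)$.
- Otherwise $H<1$, and the first scale $\rho\ge H$ satisfies $\rho^2\le R^2H^2<h(x)\le\rho$. Then $m_{\mathcal L}(x)\le CK(z)W_\rho(x)$.

In each case, $m_{\mathcal L}(x)\le CK(z)W_\pi(x)$. ∎

### C.6 Good and bad packets

Call $(k,z)$ *good* if some family $\mathcal L$ of at most $J$ functions admissible at $z$ satisfies
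$$\int m_{\mathcal L}(x)\,\mathcal E(A_k(x-z))\,d\nu(x)\le aTK(z),$$
and *bad* otherwise. Split (11) accordingly as $v=v_{\rm good}+v_{\rm bad}$.

**Good packets.** Draw $(k,z)$ with probability $|v_k(z)|\sqrt{K(z)}/S$. If it is good, output $X=\mathrm{sign}(v_k(z))\,S\,Y/\sqrt{K(z)}$, with $Y$ from Lemma 10. Otherwise output zero.

Lemma 9 and $na_*\ge1$ give $S\lessapprox\sqrt{Vn}$, so $X$ is a sampler for $v_{\rm good}$. Moreover,
$$\int\mathbb EX^2d\nu\lessapprox S^2aT\lessapprox\lambda^{1-d}a^3T=V.$$

**Bad packets.** Represent $v_{\rm bad}$ by (9), so that $\|p\|_2^2\le C\lambda a^{1-d}$. The density of a single packet vanishes unless $|\theta-\theta_k|_\infty\le2\beta$, and decays rapidly in $(b-\bar\theta^\top z)/a$. With negligible error, we may thus restrict $p$ to
$$\mathcal B=\bigcup_{(k,z)\text{ bad}}\big\{(\theta,b):\ |\theta-\theta_k|_\infty\le2\beta,\ |b-\bar\theta^\top z|\le Ra\big\}.$$
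We claim that
$$|\Theta_{x^0}|\lessapprox T^{-j}\quad\text{for every }x^0\in\mathcal X.\tag{13}$$

Take $\theta\in\Theta_{x^0}$, with a corresponding bad packet $(k,z)$, and write $y=A_k(x-z)$. If $\mathcal E(y)\ne0$, then
$$\lambda+|\bar\theta^\top(x-x^0)|\le CRa(1+|y'|).$$
Apply the definition of a bad packet to the family given by Lemma 11. The factor $K(z)$ cancels, and for every flat $\pi$ of dimension less than $j$,
$$T\lessapprox\int\frac{W_\pi(x)}{\lambda+|\bar\theta^\top(x-x^0)|}\,d\nu(x).\tag{14}$$

We now choose $x^1,\dots,x^j\in\mathcal X$ successively. Let $h_l$ be the distance from $x^l$ to $\mathrm{aff}(x^0,\dots,x^{l-1})$, and set
$$I_i=\int_{\Theta_{x^0}}\ \prod_{l=1}^i\frac{\lambda+h_l}{\lambda+|\bar\theta^\top(x^l-x^0)|}\,d\theta.$$
Given the first $i-1$ points, apply (14) to $\pi=\mathrm{aff}(x^0,\dots,x^{i-1})$ and integrate it against the integrand of $I_{i-1}$. With Lemma 11, this gives
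$$TI_{i-1}\lessapprox\int\frac{W_\pi(x^i)}{\lambda+h_i}\,I_i\,d\nu(x^i)\lessapprox\sup_{x^i\in\mathcal X}I_i.$$
We can therefore choose the points so that $T^j|\Theta_{x^0}|\lessapprox I_j$.

To bound $I_j$, substitute $\xi=\tau\bar\theta$ with $\tau\in[\frac12,1]$, and enlarge the domain to a bounded cube of $\mathbb R^d$. Factors with $h_l=0$ are at most one, and we drop them. In a Gram–Schmidt basis for the remaining vectors, $\xi^\top(x^l-x^0)$ equals $h_l\xi_l$ plus a function of the earlier coordinates. For every real $b$,
$$\int_{-C}^C\frac{\lambda+h_l}{\lambda+|h_l\xi_l+b|}\,d\xi_l\le C\log n.$$
Integrating from the last coordinate to the first gives $I_j\le C\log^jn$, which proves (13).

**End of the proof.** By (13) and $3j\ge d-2$, we may apply Lemma 8 with
$$a\omega\|p\|_2^2\lessapprox\lambda a^{2-d}T^{-j}=V\,(a_*/a)^{d-2-3j}\le V.$$
This gives a sampler for $v_{\rm bad}$. Adding the two samplers proves the statement at the end of Appendix C.1. Summing over the frequency blocks and letting $\delta\to0$ proves Lemma 7. ∎
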